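# Convex Symmetry Breaking on a Grid: Lower Bounds and Nearly Matching Ordering Constraints for Every Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric mathematical program can be narrowed by adjoining constraints that keep a point of every orbit of its formulation group $G\le S_n$. We measure such constraints by the number of cells of a uniform grid on $[0,1]^n$ that they fail to exclude. We prove a lower bound on this number for every convex set meeting all orbits in the cube, whatever the size of its description. We then compute in polynomial time, from generators of any $G$, fewer than $n$ inequalities $x_a\le x_b$ for which the logarithm of this number is within a factor $O(\log n)$ of the convex optimum, on all grids at once. For Schreier–Sims inequalities with the best choice of leaders, the corresponding worst-case factor is $\Theta(\sqrt n)$. For the group of the Kissing Number Problem with $N$ spheres, with the dimension $D\ge2$ and the grid fixed, the convex optimum is $2^{\Theta(N^{1-1/D})}$ cells. Schreier–Sims inequalities leave $2^{\Theta(N)}$ cells, although there are only polynomially many orbits of cells.

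## 1 Introduction

Let a group $G\le S_n$ permute the variables of a mathematical program without changing its objective or its constraints. We assume that the variables are bounded and scaled to $[0,1]$. Liberti [13] computes such a group automatically and derives Symmetry Breaking Constraints (SBCs) from it, in order to shorten Branch-and-Bound (BB) searches. His constraints depend only on the group and apply to continuous as well as integer variables. For numerical reasons, they all have the form

$$x_a\le x_b. \tag{1}$$

He points out that this generality has a cost in strength. The purpose of this paper is to determine that cost.

**1.1 Definition**
*A set $F\subseteq[0,1]^n$ is* valid *for $G$ if it meets every $G$-orbit in $[0,1]^n$. For an integer $q\ge2$, the* cells *are the open boxes $\prod_a(z_a/q,(z_a+1)/q)$ with $z\in\{0,\dots,q-1\}^n$. We let $M(F,q)$ be the number of cells met by $F$, and*

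$$\mu_G(q)=\min\{\log_2M(F,q)\mid F\text{ is convex and valid for }G\}.$$

Thus $M(F,q)$ counts the grid boxes that spatial BB cannot discard on account of the SBCs alone. The minimum allows any number of linear or convex constraints, arbitrary coefficients, and continuous auxiliary variables.

We call a set $E$ of constraints (1) an *order system*, and identify it with its solution set in the cube. For an order system, $M(E,q)$ is also the number of points of $\{0,\dots,q-1\}^n$ that are kept. Moreover, $M(E,2)$ is the worst-case size of a binary BB tree, up to a factor $O(n)$.

There are four contributions.

1. We prove an unconditional lower bound on $\mu_G(q)$ (Thm. 5.1).
2. For every $G$ we construct, in polynomial time, a valid order system $E$ with fewer than $n$ inequalities such that $\log M(E,q)=O(\log n)\,\mu_G(q)$ for all $q$ (Thm. 7.3). The system consists of disjoint chains, and for such systems the factor $\log n$ is best possible (Prop. 8.4).
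3. The standard strengthening of the constraints of [13] is given by the Schreier–Sims inequalities [14, 16]. With the best choice of leaders, their worst-case factor is $\Theta(\sqrt n)$ (Thm. 7.4 and Cor. 8.3).
4. For the group $S_D\times S_N$ of the Kissing Number Problem (KNP), $\mu_G(q)=\Theta(qDN^{1-1/D})$ with absolute constants, whenever $D\ge2$ and $2\le q\le N^{1/D}$ (Thm. 8.1).

The lower bounds concern constraints that are valid on the whole cube, so they do not cover cuts derived from a particular objective or feasible region. For convex sets other than order systems, they count cells and not integer points.

Sections 2 and 3 give notation and related work, and Sect. 4 relates cells to BB trees. The lower bound is proved in Sect. 5. In Sect. 6 we decompose an arbitrary permutation group, and in Sect. 7 we turn the decomposition into constraints. Sect. 8 treats the KNP group, and Sect. 9 lists open questions.

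## 2 Notation

Logarithms are to base 2. We assume $n\ge3$ and put $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log n\rceil\ge2$. Groups are given by generators, and permutations are composed from right to left. The *support* of a permutation is the set of points it moves. For a $G$-invariant set $U$, $G[U]$ is the group induced on $U$. A *chain* is a system $x_{a_1}\le\dots\le x_{a_\lambda}$ on $\lambda\ge1$ distinct variables. Shannon entropy is denoted by $H$.

For a given $q$ we write $q'=q-1$ and

$$\psi(\kappa)=\log(1+q'/\kappa).$$

Bernoulli's inequality gives, for $\kappa,\lambda\ge1$,

$$\psi(\kappa)\le\lambda\,\psi(\lambda\kappa),\qquad\text{and in particular}\qquad\log q\le\lambda\,\psi(\lambda). \tag{2}$$

We also use $\log(1+t)\ge t$ for $0\le t\le1$.

Two published results on groups are needed.

- **Praeger and Saxl [15].** A primitive group of degree $k$ that does not contain the alternating group $A_k$ has order less than $4^k$.
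- **Scott's lemma [17].** Let $A$ be a subgroup of a finite direct product of nonabelian finite simple groups, projecting onto every factor. Then the factors can be partitioned into classes so that $A$ is a direct product of subgroups, one per class. Each of these projects isomorphically onto every factor in its class and trivially onto the others.

Orders, minimal block systems, point stabilizers, derived subgroups, and kernels and preimages for actions on blocks are computable in polynomial time [18].

## 3 Literature review

The related work falls into three groups: (a) general-purpose SBCs, (b) limits on symmetry breaking, and (c) techniques from other areas that we use.

In group (a), the constraints of [13] place a smallest entry first in an orbit, or sort an orbit on which the group is symmetric. Liberti and Ostrowski [14] and Salvagnin [16] repeat the first step along a chain of stabilizers; see [11] for a study of the resulting inequalities. For integer variables, stronger systems come from weighted lexicographic inequalities [8, 19] and from orbitopes [12]. For continuous packing models, sorting by one coordinate is still common practice [6].

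In group (b), the closest work is by Verschae, Villagra and von Niederhäusern [20]. They show that Schreier–Sims inequalities define fundamental domains with fewer than $n$ facets. They also give a group for which these inequalities keep exponentially many equivalent binary vectors, while another small linear system keeps one per orbit. Anders, Brenner and Rattan [2] give complexity-theoretic barriers to short complete symmetry breaking predicates. We know of no earlier construction that comes with a guarantee, for every group, relative to the best convex system or even the best order system. Volume cannot make this comparison, because all fundamental domains have volume $1/|G|$ in the cube.

In group (c), the arrangement in Lemma 7.1 is the monotonic logical grid of Boris [7]. The upper bound in Thm. 8.1 is the usual partial match analysis of Bentley's $k$-d tree [5]. The exponent $1-1/D$ also occurs in the lower bound of Alt, Mehlhorn and Munro [1] for comparison-based implicit data structures. Isolating alternating actions on blocks is a standard method [3], used by Babai and Pyber [4] for groups with few orbits on subsets. Lemma 6.3 uses Bochert's classical commutator argument; related splitting results are in [9]. The example in Prop. 4.2 is a variant of the ball example of [10].

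## 4 Cells and Branch-and-Bound trees

**4.1 Lemma**
*For an order system $E$, $M(E,q)$ is the number of $z\in\{0,\dots,q-1\}^n$ satisfying the inequalities of $E$.*

*Proof.* If $z$ satisfies them, so does the centre of its cell. If a point $x$ of that cell satisfies them, so does $z=\lfloor qx\rfloor$. □

In the next statement, BB branches by fixing a free binary variable to 0 or 1. It prunes by infeasibility, bound or integrality, using the continuous relaxation with $E$ adjoined.

**4.2 Proposition**
*Let $E$ be an order system. For any program in $n$ binary variables, every BB tree has at most $2nM(E,2)+1$ nodes. For the permutation-invariant convex program $\min\{\sum_a(x_a^2-x_a)\mid x\in\{0,1\}^n\}$, every completed BB tree has at least $M(E,2)$ leaves.*

*Proof.* At an internal node the relaxation has a feasible point $x$. Then $\lfloor x\rfloor$ is binary and satisfies both $E$ and the fixings. Nodes of equal depth have incompatible fixings, and internal nodes have depth less than $n$. Hence there are at most $nM(E,2)$ internal nodes.

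In the stated program every binary point has value 0. A node containing two binary solutions of $E$ also contains their midpoint, whose value is at most $-1/4$. Such a node cannot be pruned. □

## 5 A lower bound for convex constraints

A valid set contains every point fixed by $G$. If it is convex, each of its points can therefore be moved across the grid in a controlled way. The coarse cells visited determine the position of the point on a much finer grid, where the group is too small to identify many points.

**5.1 Theorem**
*Let $\Omega_1,\dots,\Omega_m$ be disjoint $G$-invariant subsets of $[n]$, and let $\kappa_j\ge1$ satisfy $|G[\Omega_j]|\le\kappa_j^{|\Omega_j|}$. Then, for all $q\ge2$,*

$$\mu_G(q)\ge\frac16\sum_{j\le m}|\Omega_j|\,\psi(\kappa_j).$$

*Proof.* Let $F$ be convex and valid. Put $r_j=\lceil2\kappa_j/q'\rceil$, and number the sets so that $r_1\le\dots\le r_m$.

Let $y$ be a random vector with independent entries, uniform in $\{0,\dots,r_jq'\}$ on $\Omega_j$ and zero outside $\bigcup_j\Omega_j$. Dividing the entries on each $\Omega_j$ by $r_jq'$ gives a point $x$ of the cube. For each $y$ choose $g\in G$ with $gx\in F$. Let $Y=gy$, and let $Y_j$ be its restriction to $\Omega_j$.

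Given $Y_i$, the restriction of $y$ to $\Omega_i$ has at most $|G[\Omega_i]|$ possible values. Hence, for every $j$,

$$H(Y_1,\dots,Y_j)\ge\sum_{i\le j}h_i,\qquad\text{where }h_i=|\Omega_i|\log\frac{r_iq'+1}{\kappa_i}. \tag{3}$$

For integers $0\le t<r_j$, let $Z_{j,t}$ be the vector with entries $\lfloor(Y_a+t)/r_j\rfloor$ for $a\in\Omega_j$. Hermite's identity gives $\sum_tZ_{j,t}=Y_j$. By subadditivity of conditional entropy, there is an index $t_j$ with

$$H(Z_{j,t_j}\mid Y_1,\dots,Y_{j-1})\ge\frac1{r_j}H(Y_j\mid Y_1,\dots,Y_{j-1}). \tag{4}$$

Let $u$ equal $(t_j+\frac12)/r_j$ on each $\Omega_j$ and $\frac12$ elsewhere. This point of the cube is fixed by $G$, so $u\in F$. By convexity,

$$v=\frac{q'}{q}\,gx+\frac1q\,u\in F.$$

We have $qv_a=(Y_a+t_j+\frac12)/r_j$ for $a\in\Omega_j$, and $qv_a=\frac12$ elsewhere. None of these numbers is an integer, so $v$ lies in a cell. The index of that cell, restricted to $\Omega_j$, is $Z_{j,t_j}$.

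It follows that $(Z_{1,t_1},\dots,Z_{m,t_m})$ takes at most $M(F,q)$ values. Since $Z_{i,t_i}$ is a function of $Y_i$, the chain rule and (4) yield

$$\log M(F,q)\ge\sum_j\frac1{r_j}H(Y_j\mid Y_1,\dots,Y_{j-1})\ge\sum_j\frac{h_j}{r_j}.$$

The second inequality follows from (3) by summation by parts, because the weights $1/r_j$ are positive and nonincreasing.

It remains to estimate each term. Put $\tau=q'/\kappa_j$. If $\tau\ge2$, then $r_j=1$ and $h_j/|\Omega_j|\ge\log\tau\ge\frac12\log(1+\tau)$. If $\tau<2$, then $r_j\le4/\tau$ and $h_j\ge|\Omega_j|$. In that case $h_j/(r_j|\Omega_j|)\ge\tau/4\ge\frac16\log(1+\tau)$. □

## 6 Automatic decomposition of the group

A $k\times D$ *array* is a set of $kD$ variable indices arranged as a matrix. It is *alternating* if $G$ contains every permutation that permutes its rows evenly, preserves each of its columns, and fixes all other indices. We show that such arrays account for enough of $G$ to make Thm. 5.1 nearly tight.

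### 6.1 Small and large blocks

On each orbit of $G$, start with the partition into singletons. While the current partition has more than one block, compute a minimal strictly coarser invariant partition. Adopt it if its blocks have size at most $\ell$; otherwise reject it and stop.

The blocks of the final current partition are called *small*. The blocks of the rejected partition, if there is one, are called *large*. A large block $L$ has more than $\ell$ points. By minimality, its setwise stabilizer induces a primitive group $P_L$ on the $k_L$ small blocks inside it.

Call $L$ *giant* if $k_L>4\ell$ and $P_L\ge A_{k_L}$. By the Praeger–Saxl bound when $k_L>4\ell$, and trivially otherwise,

$$|P_L|\le(4\ell)^{k_L}\quad\text{if }L\text{ is not giant.} \tag{5}$$

Let $K_0$ be the subgroup of $G$ fixing every large block setwise. Let $K\le K_0$ be the subgroup that also fixes setwise every small block in a non-giant large block. Both subgroups are normal in $G$.

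On the small blocks of a giant $L$, the group $K$ induces a normal subgroup of $P_L$. This subgroup is trivial or contains $A_{k_L}$, and in the second case we call $L$ *active*. Let $R$ be the set of points in no active block. Then $R$ is $G$-invariant, and $K$ fixes every small block in $R$ setwise.

**6.1 Lemma**
*If there are $\nu$ active blocks, then $|G[R]|\le(8\ell)^{|R|}n^\nu$.*

*Proof.* There are at most $|R|/\ell+\nu$ large blocks, so $|G:K_0|\le2^{|R|}n^\nu$. Suppose $R$ contains $\beta$ small blocks. By (5), $|K_0:K|\le(4\ell)^\beta$. Since $b!\le\ell^{b-1}$ for $1\le b\le\ell$, we have $|K[R]|\le\ell^{|R|-\beta}$. The product of these three bounds is at most $(8\ell)^{|R|}n^\nu$. □

### 6.2 From active blocks to arrays

Let $\bar K$ be the group induced by $K$ on the set of all small blocks, and let $A$ be its derived subgroup. Then $A$ is a subgroup of $\prod_{L\text{ active}}A_{k_L}$ that projects onto each factor. Scott's lemma partitions the active blocks into classes.

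Let $B\subseteq[n]$ be the union of one class, and let $T_B\cong A_k$ be the corresponding direct factor of $A$. Every $L$ in the class has $k_L=k>8$, so all automorphisms of $A_k$ are induced by $S_k$. We can therefore number the small blocks of each such $L$ by $1,\dots,k$ so that $T_B$ acts identically on all the numberings.

The $i$-th *row* $B_i$ is the union of the small blocks of $B$ numbered $i$. All rows of $B$ have the same size $D$. Two small blocks of $B$ lie in the same row exactly when they have the same stabilizer in $T_B$.

The groups $T_B$ are the minimal normal subgroups of $A$, so $G$ permutes them by conjugation. Hence $G$ permutes the sets $B$ and maps rows to rows. Let $\Omega_1,\dots,\Omega_m$ be the unions of the $G$-orbits of sets $B$. All sets $B$ within $\Omega_j$ have the same parameters $k_j,D_j$. We put

$$\kappa_j=\min(D_j,\ell)\,k_j^{1/D_j}. \tag{6}$$

**6.2 Lemma**
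*For every $j$, $|G[\Omega_j]|\le(2\kappa_j)^{|\Omega_j|}$ and $\kappa_j\le k_j$.*

*Proof.* We drop the index $j$ and put $b=\min(D,\ell)$. The subgroup fixing all large blocks in $\Omega$ has index at most $n^{|\Omega|/\ell}\le2^{|\Omega|}$.

The action of this subgroup on the small blocks of a set $B\subseteq\Omega$ is determined by its action on the rows. This leaves at most $k!\le(k^{1/D})^{|B|}$ possibilities for each $B$. Small blocks in $\Omega$ have size at most $b$, so at most $b^{|\Omega|}$ permutations of $\Omega$ fix them all. Multiplying proves the first claim.

For the second, note that $\kappa\le bk^{1/b}$ and $b<k/4$. If $b=1$, then $bk^{1/b}=k$. If $2\le b\le\sqrt k$, both factors are at most $\sqrt k$. If $b>\sqrt k$, then $k^{1/b}\le k^{1/\sqrt k}<4$. □

**6.3 Lemma**
*Each set $B$ can be arranged as an alternating array with rows $B_1,\dots,B_k$.*

*Proof.* Choose a prime $p$ with $\ell<p\le2\ell$. Then $p$ is odd and $2p<k$. Choose a positive integer $e$ with $e\equiv1\pmod p$ and $e\equiv0\pmod{\ell!}$.

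Given a $p$-cycle $\gamma$ on $[k]$, take $h\in K$ inducing the corresponding element of $T_B$ on the small blocks. Then $h^e$ also induces $\gamma$ on the rows, and it is the identity on every small block fixed by $h$. Its support is therefore exactly the union of the rows moved by $\gamma$. We call $h^e$ a *lift* of $\gamma$.

Suppose that the supports of two permutations $f,g$ intersect exactly in $B_1$, and that $f(B_1)$ and $g(B_1)$ are both disjoint from $B_1$. Evaluating on $B_1$, $f(B_1)$, $g(B_1)$ and the remaining points gives

$$fgf^{-1}g^{-1}=\prod_{a\in B_1}(a,\,f(a),\,g(a)). \tag{7}$$

Take two $p$-cycles whose supports share only 1, sending 1 to 2 and to 3 respectively. Let $f$ and $g_3$ be their lifts. By (7), $G$ contains $w=\prod_{a\in B_1}(a,f(a),g_3(a))$.

For $4\le i\le k$, let $g_i$ be a lift of a $p$-cycle that sends 1 to $i$ and fixes 2 and 3. Applying (7) to $w$ and $g_i$ shows that $G$ contains $\prod_{a\in B_1}(a,f(a),g_i(a))$.

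For each $a\in B_1$, declare $a,f(a),g_3(a),\dots,g_k(a)$ to be a column. The permutations just found are the row cycles $(1,2,i)$ for $3\le i\le k$, and these generate $A_k$. □

**6.4 Theorem**
*For any $G\le S_n$ one can compute in polynomial time a partition $[n]=R\cup\Omega_1\cup\dots\cup\Omega_m$ into invariant sets, and a partition of each $\Omega_j$ into alternating $k_j\times D_j$ arrays with $k_j>4\ell$. With $\kappa_j$ as in (6) and $c=\sum_j|\Omega_j|/k_j$, these satisfy*

$$|G[\Omega_j]|\le(2\kappa_j)^{|\Omega_j|},\qquad\kappa_j\le k_j,\qquad|G[R]|\le(8\ell)^{|R|}n^c.$$

*The cases $R=\emptyset$ and $m=0$ are allowed.*

*Proof.* An active block in $\Omega_j$ has at least $k_j$ points, so $\nu\le c$. The stated properties now follow from Lemmas 6.1–6.3.

The blocks and the groups $K$ and $A$ are obtained by the algorithms listed in Sect. 2. Two active blocks $L,L'$ are in the same class exactly when $A$ induces a group of order $k_L!/2$ on the small blocks of $L\cup L'$. Rows are found by comparing stabilizers. Columns are found as in Lemma 6.3, using preimages and repeated squaring. □

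## 7 Symmetry Breaking Constraints

### 7.1 SBCs from arrays

Consider an alternating $k\times D$ array with $k>4\ell$, and let $s=\lfloor(k-2)^{1/D}\rfloor$. Number its first $k-2$ rows by $0,\dots,k-3$. Write each number as $\sum_{i\le D}u_is^{D-i}$, with integers $u_1\ge0$ and $0\le u_i<s$ for $i\ge2$. We call $u=(u_1,\dots,u_D)$ the *label* of the row.

Let $x_{u,i}$ be the variable in row $u$ and column $i$, and let $e_i$ be the $i$-th unit vector. We impose

$$x_{u,i}\le x_{u+e_i,\,i}\qquad\text{whenever }u\text{ and }u+e_i\text{ are labels.} \tag{8}$$

**7.1 Lemma**
*Any vector can be made to satisfy (8) by an even permutation of the rows. The constraints partition the array into at most $12kD/k^{1/D}$ chains.*

*Proof.* For $i=1,\dots,D$ in turn, sort by column $i$ within each set of labelled rows sharing $u_1,\dots,u_{i-1}$. After stage $i$, within such a set, a row with smaller $u_i$ has an entry in column $i$ no larger than that of any row with larger $u_i$. Later stages only permute rows sharing $u_1,\dots,u_i$, so they preserve this property. Hence (8) holds at the end. If the resulting permutation is odd, we also exchange the two unlabelled rows.

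Decreasing a positive digit of a label gives a label. The chains on labelled rows in column $i$ therefore correspond to the labels with $u_i=0$. For $i=1$ there are $s^{D-1}\le k/s$ of these. For $i\ge2$ there are at most $\lceil(k-2)/s^{D-1}\rceil s^{D-2}\le2k/s$.

Counting the two unlabelled entries as chains, each column has at most $4k/s$ chains. Finally, $k\le(s+1)^D+1\le(3s)^D$, so $s\ge k^{1/D}/3$. □

**7.2 Lemma**
*Let $\kappa=\min(D,\ell)k^{1/D}$. For every $q\ge2$, the number $W$ of solutions of (8) in $\{0,\dots,q-1\}^{kD}$ satisfies $\log W\le24\ell\,kD\,\psi(\kappa)$.*

*Proof.* Put $\sigma=k^{1/D}$ and $b=\min(D,\ell)$, so that $\kappa=b\sigma$. A chain of length $\lambda$ has $\binom{\lambda+q'}{q'}\le(\lambda+1)^{q'}$ solutions. If there are $t$ chains, concavity gives $\log W\le q't\log(1+kD/t)$. This expression increases with $t$, so Lemma 7.1 gives

$$\log W\le\frac{12q'kD}{\sigma}\log(2\sigma)=12kD\,\frac{q'}\kappa\Big(b+\frac bD\log k\Big)\le24\ell\,kD\,\frac{q'}\kappa.$$

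If $q'\le\kappa$, then $q'/\kappa\le\psi(\kappa)$, which proves the claim.

If $q'>\kappa$, then $\psi(\kappa)\ge1$. Since $\kappa\le kD\le n$, we have $\log q\le\log\kappa+\psi(\kappa)\le(\ell+1)\psi(\kappa)$. The bound $W\le q^{kD}$ then suffices. □

### 7.2 The general construction

**Algorithm 1** Constructing chain SBCs.

```
Input generators of G
Compute R and the alternating arrays (Thm. 6.4)
for each array do
  Output the constraints (8)
end for
```

**7.3 Theorem**
*For every $G\le S_n$, Algorithm 1 runs in polynomial time and outputs a valid order system $E$. It consists of disjoint chains, and hence has fewer than $n$ inequalities. For every $q\ge2$,*

$$\mu_G(q)\le\log M(E,q)\le384\,\lceil\log n\rceil\,\mu_G(q).$$

*Proof.* The even row permutations of an array belong to $G$ and fix all other indices. Lemma 7.1 can therefore be applied to each array separately, so $E$ is valid. This also gives the left inequality.

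Let $\Psi=\sum_j|\Omega_j|\psi(\kappa_j)$. By Lemmas 4.1 and 7.2,

$$\log M(E,q)\le|R|\log q+24\ell\,\Psi. \tag{9}$$

Thm. 5.1, applied with the constants $2\kappa_j$, together with (2) gives

$$\Psi\le12\,\mu_G(q). \tag{10}$$

We claim that

$$|R|\log q\le96\ell\,\mu_G(q). \tag{11}$$

If $|R|\ge\ell c$, then $n^c\le2^{|R|}$, and so $|G[R]|\le(16\ell)^{|R|}$. Applying Thm. 5.1 to $R$ alone and using (2),

$$\mu_G(q)\ge\frac{|R|}6\psi(16\ell)\ge\frac{|R|\log q}{96\ell}.$$

If $|R|<\ell c$, then (2), $\kappa_j\le k_j$ and (10) give

$$|R|\log q\le\ell\sum_j\frac{|\Omega_j|}{k_j}\,\kappa_j\psi(\kappa_j)\le\ell\,\Psi\le12\ell\,\mu_G(q).$$

This proves (11). Substituting (10) and (11) into (9) completes the proof. □

### 7.3 SBCs from stabilizers

Fix a sequence of distinct indices $a_1,a_2,\dots$, called *leaders*. The associated *Schreier–Sims system* consists of the inequalities $x_{a_i}\le x_b$, where $b$ ranges over the orbit of $a_i$ under the pointwise stabilizer of $a_1,\dots,a_{i-1}$. It is valid for $G$ [14, 16].

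**7.4 Theorem**
*For every $G\le S_n$, leaders can be chosen in polynomial time so that the Schreier–Sims system $E'$ satisfies $\log M(E',q)=O(\sqrt n)\,\mu_G(q)$ for all $q\ge2$, with an absolute implied constant.*

*Proof.* Take as leaders the entries of the arrays with $D_j=1$, array by array and in row order. Let $a_1,\dots,a_k$ be one such array. When $a_i$ is reached, the current stabilizer contains the alternating group on $\{a_i,\dots,a_k\}$, which is transitive for $i\le k-2$. Hence $E'$ implies (8) on all these arrays.

Ignoring all other constraints, and using Lemma 7.2 and (2), we obtain

$$\log M(E',q)\le|R|\log q+24\ell\,\Psi+\sum_{j:\,D_j\ge2}\kappa_j|\Omega_j|\psi(\kappa_j).$$

For $D_j\ge2$ we have $\kappa_j\le\max(2\sqrt n,\ \ell n^{1/3})=O(\sqrt n)$. The result follows from (10) and (11). □

## 8 Application to the Kissing Number Problem

The variables of the KNP include an $N\times D$ matrix whose rows are the sphere centres. For the reformulation studied in [13, Thm. 9.2], the formulation group is $G_{N,D}\cong S_D\times S_N$, which permutes columns and rows. We omit the objective variable, which the group fixes, so that $n=ND$.

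The SBCs preferred in [13] sort the rows by one column. We compare them with all other convex SBCs for this group. As before, we count cells in the whole box and make no use of the sphere constraints.

**8.1 Theorem**
*Let $D\ge2$ and $2\le q\le N^{1/D}$. Then*

$$\tfrac1{12}(q-1)DN^{1-1/D}\le\mu_{G_{N,D}}(q)\le7(q-1)DN^{1-1/D}.$$

*The upper bound is achieved by an order system that is independent of $q$ and has at most $N\log N$ inequalities.*

*Proof.* Since $N\ge2^D$, we have $N!\,D!\le(2N^{1/D})^{ND}$. Apply Thm. 5.1 with $\Omega_1=[n]$ and $\kappa_1=2N^{1/D}$. As $q'\le\kappa_1$, we have $\psi(\kappa_1)\ge q'/\kappa_1$, which gives the lower bound.

For the upper bound, build a binary tree whose root holds all rows. A node at depth $t$ selects one of its rows as *pivot* and divides the others as evenly as possible into a left and a right set. The nonempty sets are its children. In column $1+(t\bmod D)$, we require the left entries to be at most the pivot entry, and the right entries to be at least the pivot entry.

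Sorting recursively from the root shows that this system $E$ is valid. The depth is at most $\log N$, so $E$ has at most $N\log N$ inequalities.

Column $i$ of a binary solution can be determined as follows. Start at the root, and at each visited node read the pivot entry in column $i$. If the node constrains column $i$, a 0 forces its left set to be 0 and a 1 forces its right set to be 1, so only the other child is visited. At all other nodes both children are visited.

At depth $t$ we visit at most $2^{t-\lfloor t/D\rfloor}\le2\cdot2^{t(1-1/D)}$ nodes. The total number of bits read is therefore at most

$$\frac{2N^{1-1/D}}{1-2^{-1/2}}<7N^{1-1/D}.$$

Hence $\log M(E,2)\le7DN^{1-1/D}$. A solution with entries in $\{0,\dots,q-1\}$ is the sum of its $q-1$ binary threshold vectors, each of which satisfies $E$. Thus $M(E,q)\le M(E,2)^{q-1}$. □

Convexity is essential here. The cells form at most $(N+1)^{q^D}$ orbits, and the union of the closures of one cell from each orbit is a valid set that meets no other cell. For fixed $D$ and $q$, it also follows that every convex valid set meets $2^{\Omega(N^{1-1/D})}$ symmetric copies of some cell.

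**8.2 Proposition**
*Every Schreier–Sims system $E'$ for $G_{N,D}$ has $M(E',q)\ge q^{(N-1)(D-1)}$.*

*Proof.* If the row and the column of a leader have both occurred among earlier leaders, then the current stabilizer fixes it and it contributes no constraint. At most $N+D-1$ leaders introduce a new row or column, since the first introduces both. Set these leaders to 0. All constraints then hold for every choice of the remaining entries, of which there are at least $(N-1)(D-1)$. □

Each of the three KNP systems in [13], namely its equations (8), (12) and (13), is contained in a Schreier–Sims system. The proposition therefore applies to them as well.

**8.3 Corollary**
*For every even $n\ge8$ there is a group $G\le S_n$ for which all Schreier–Sims systems satisfy $\log M(E',2)=\Omega(\sqrt n)\,\mu_G(2)$. Thus Thm. 7.4 is tight.*

*Proof.* Take $G=G_{N,2}$ with $N=n/2$. By Prop. 8.2 and Thm. 8.1, the ratio is at least $(N-1)/(14\sqrt N)$. □

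The same groups show that Thm. 7.3 is tight for systems of its shape.

**8.4 Proposition**
*Every system $E$ of disjoint chains that is valid for $G_{N,2}$ has $\log M(E,2)=\Omega(\sqrt N\log N)$, whereas $\mu_{G_{N,2}}(2)=\Theta(\sqrt N)$.*

*Proof.* The second claim is Thm. 8.1. For the first, let the chains, including singletons, have lengths $\lambda_i$, so that $\sum_i\lambda_i=2N$. The solution set has volume $1/\prod_i\lambda_i!$, and its images under the group cover the cube. Hence, for $N\ge2$,

$$\prod_i(\lambda_i/\mathrm e)^{\lambda_i}\le\prod_i\lambda_i!\le2\,N!\le N^N.$$

With $\Lambda=\mathrm e\sqrt N$, this gives $\sum_i\lambda_i\log(2\Lambda/\lambda_i)\ge2N$.

The quantity $\lambda\log(2\Lambda/\lambda)$ is at most $2\Lambda$ for $\lambda\ge\sqrt\Lambda$, and at most $\sqrt\Lambda\log(2\Lambda)$ for $1\le\lambda<\sqrt\Lambda$. In both ranges it is at most $C(\Lambda/\log\Lambda)\log(\lambda+1)$ for an absolute constant $C$. Therefore

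$$\log M(E,2)=\sum_i\log(\lambda_i+1)\ge\frac{2N\log\Lambda}{C\Lambda}.\qquad\square$$

**8.5 Example**
*Let $N=100$, $D=2$ and $q=2$. Sorting one column leaves $101\cdot2^{100}\approx1.3\cdot10^{32}$ cells, and every Schreier–Sims system leaves at least $2^{99}\approx6.3\cdot10^{29}$. Since odd row permutations are available, we may use (8) with all 100 rows labelled by a $10\times10$ grid. This gives 20 chains of length 10. These 180 inequalities leave $11^{20}\approx6.7\cdot10^{20}$ cells.*

## 9 Conclusion

The restriction to inequalities $x_a\le x_b$, adopted in [13] for numerical reasons, costs at most a factor $O(\log n)$ in the exponent of the cell count, compared with any convex constraints valid on the cube. This holds for every permutation group, and suitable inequalities can be generated in polynomial time. Selecting them from orbits and stabilizers can cost a factor $\Theta(\sqrt n)$.

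Three questions remain open.

- Can order systems more general than disjoint chains always come within a constant factor of $\mu_G(q)$, as they do in Thm. 8.1?
- What happens when spatial BB has a positive tolerance? Our lower bound for general convex sets counts a cell however slightly it is met.
- How do the constraints (8) perform inside solvers? We have neither optimized the constants nor carried out computational tests.

## References

[1] H. Alt, K. Mehlhorn, and J.I. Munro. Partial match retrieval in implicit data structures. In *Mathematical Foundations of Computer Science*, volume 118 of *LNCS*. Springer, 1981.

[2] M. Anders, S. Brenner, and G. Rattan. The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419, 2024.

[3] L. Babai, E.M. Luks, and Á. Seress. Permutation groups in NC. In *Proceedings of the 19th ACM Symposium on Theory of Computing*, pages 409–420, 1987.

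[4] L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *Journal of Combinatorial Theory A*, 66:160–168, 1994.

[5] J.L. Bentley. Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 18(9):509–517, 1975.

[6] T. Berthold, D. Kamp, G. Mexi, S. Pokutta, and I. Pólik. Out-of-the-box global optimization for packing problems: new models and improved solutions. arXiv:2605.04850, 2026.

[7] J. Boris. A vectorized "near neighbors" algorithm of order N using a monotonic logical grid. *Journal of Computational Physics*, 66:1–20, 1986.

[8] E.J. Friedman. Fundamental domains for integer programs with symmetries. In *COCOA*, volume 4616 of *LNCS*, pages 146–153. Springer, 2007.

[9] R.M. Guralnick and M.W. Liebeck. Permutation representations of nonsplit extensions involving alternating groups. arXiv:1710.10838, 2017.

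[10] H. Hijazi, P. Bonami, and A. Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26(1):31–44, 2014.

[11] C. Hojny, A. Jäger, M.E. Pfetsch, and J. Verschae. The impact of symmetry handling for the stable set problem via Schreier-Sims cuts. arXiv:2311.06085, 2023.

[12] V. Kaibel and M. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114(1):1–36, 2008.

[13] L. Liberti. Reformulations in mathematical programming: Symmetry. Manuscript, LIX, École Polytechnique, December 2008.

[14] L. Liberti and J. Ostrowski. Stabilizer-based symmetry breaking constraints for mathematical programs. *Journal of Global Optimization*, 60:183–194, 2014.

[15] C.E. Praeger and J. Saxl. On the orders of primitive permutation groups. *Bulletin of the London Mathematical Society*, 12:303–307, 1980.

[16] D. Salvagnin. Symmetry breaking inequalities from the Schreier-Sims table. In *CPAIOR*, volume 10848 of *LNCS*. Springer, 2018.

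[17] L.L. Scott. Representations in characteristic $p$. In *The Santa Cruz Conference on Finite Groups*, volume 37 of *Proceedings of Symposia in Pure Mathematics*, pages 319–331. AMS, 1980.

[18] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[19] H. Sherali and J.C. Smith. Improving discrete model representations via symmetry considerations. *Management Science*, 47(10):1396–1407, 2001.

[20] J. Verschae, M. Villagra, and L. von Niederhäusern. On the geometry of symmetry breaking inequalities. *Mathematical Programming*, 197:693–719, 2023.
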